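# Auditing Fairness under Almost All Model Updates: Certifiable Volume and Infinite-Width Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness audit survives a model update only if the auditor can say which updates preserve the audited property. Ajarra and Basu (2026) call the set of these updates the *prospect class*, and measure its size by a volume on the model class. For very expressive models, recovering the whole prospect class is out of reach. We ask whether an auditor can recover all but a small volume of it while approving no bad update at all.

For statistical parity, we (i) *characterize the classes for which this is possible without distributional assumptions*, and (ii) *determine the cost for infinitely wide neural networks*. Such an audit exists if and only if the dual class has finite bracketing numbers under the volume. For group-blind models we also identify exactly how much volume can be certified when this condition fails. For Gaussian process classifiers, the condition is equivalent to sample continuity. Group-blind ReLU networks of infinite width on $p$ features shatter every finite set, yet $\epsilon^{-\max\{2,(2p+1)/3\}+o(1)}$ samples are necessary and sufficient to audit them at accuracy $\epsilon$, at every depth. With $L$ hidden layers of threshold units, the exponent is $p2^L$.

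## 1 Introduction

Deployed models are retrained far more often than they are audited. A useful audit should therefore come with a list of approved replacements. Ajarra and Basu (2026) formalize this as follows. The owner declares a *strategic class* $\mathcal F$ of possible updates, and the auditor sees samples labeled by the current black box. The *prospects* are the models in $\mathcal F$ whose statistical parity matches that of the black box. A *strong* audit must be correct, approving only prospects, and complete, approving all of them. They state that infinite VC dimension rules this out, and name infinite-width networks as a case beyond reach. They also put a probability measure $\nu$ on $\mathcal F$ and estimate the volume of the prospect class, called the *prospect ratio*.

This volume suggests a relaxation of strong auditing, because the two kinds of error have different consequences. If the list omits one good model in a hundred, the owner loses a little freedom. If it contains a single bad model, a strategic owner can deploy that model. Completeness can thus be measured by volume, while correctness must remain exact.

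> **Q1:** *For which classes and volumes can a finite sample certify almost all of the prospect class, with no false certificate?*

Exact correctness is what makes the question difficult. If errors of volume $\gamma$ are allowed on both sides, Hoeffding's inequality and Fubini's theorem show that $O(\epsilon^{-2}\log(1/\gamma))$ samples suffice for every class, at constant confidence. A positive answer to Q1 is most useful where uniform convergence is unavailable.

> **Q2:** *Can infinite-width networks be audited in this sense, and with how many samples?*

### 1.1 Related Work: Certifying Many Models at Once

Two lines of work are close to ours. The first asks for guarantees over an entire class. Yan and Zhang (2022) introduce manipulation-proof auditing, and Godinot et al. (2024) study its limits for high-capacity models. Gastpar et al. (2024) show that no generalization bound is tight for all algorithms and distributions in an overparameterized setting. These results leave open what happens when the auditor may give up on a small volume of models.

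The second line puts a prior on the class. Occam's hammer (Blanchard and Fleuret, 2007) and PAC-Bayes bounds, including those for fairness (Bastian et al., 2026), control random draws or aggregates. The luckiness framework (Shawe-Taylor et al., 1998) gives sufficient conditions for bounds that hold for all models and are small for some. The Rashomon ratio (Semenova et al., 2022) measures the volume of accurate models. To our knowledge, no necessary and sufficient condition was known for certificates that are valid for all models and informative for most.

Our condition is the finite approximation property of Adams and Nobel (2012), applied to the dual class. Building on Bourgain et al. (1978), van Handel (2013) shows that its failure yields a sequence whose finite subsets are shattered. That alone does not defeat an auditor, who may discard the responsible models. Our main step constructs a *random* sequence that is shattered by whichever set of models the auditor keeps.

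### 1.2 Contributions

**A new audit.** We define volume auditing, in which correctness is exact and completeness holds up to volume $\gamma$.

1. **Characterization.** A class is volume auditable if and only if its *resolution entropy* is finite at every scale (Theorem 3). This entropy also bounds the sample complexity (Theorem 1).
2. **Certifiable volume.** Every class has a maximal auditable part, its *core*. For group-blind models, the volume outside the core is exactly the unavoidable loss (Theorem 5).
3. **Infinite VC classes.** A Gaussian process classifier is volume auditable if and only if the process is sample continuous (Theorem 6). We find the optimal exponent for every Sobolev smoothness (Theorem 7), and hence for infinite-width networks (Corollary 8).

## 2 Preliminaries

The input space $\mathcal X$ is countable, for instance the rational points of a cube. It is the union of two nonempty sets $\mathcal X_0,\mathcal X_1$, the possible inputs of the two protected groups. Ajarra and Basu take these sets disjoint. We also allow $\mathcal X_0=\mathcal X_1$, the *group-blind* case. In their setting it corresponds to models that ignore the protected attribute.

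A strategic class is a probability space $(\mathcal F,\nu)$. Each model $f\in\mathcal F$ defines a classifier $\mathcal X\to\{0,1\}$, and $f\mapsto f(x)$ is measurable for every $x$. Different models may define the same classifier. All sets of models below are measurable, and $\nu(B)$ is the *volume* of $B$.

An instance consists of distributions $P_0,P_1$ on $\mathcal X_0,\mathcal X_1$ and a black box, which may be randomized and may use the group. The auditor receives $m$ independent inputs from each $P_a$, labeled by the black box. The statistical parity of a model is
$$\mu(f)=|P_0f-P_1f|,\qquad P_af=\mathbb E_{x\sim P_a}f(x),$$
and $\mu^*$ is that of the black box. Hats denote empirical quantities.

**Definition 1 (Prospect class).** $\mathcal P(\epsilon)=\{f\in\mathcal F:|\mu(f)-\mu^*|\le\epsilon\}$.

Ajarra and Basu center this set at the attainable parity value nearest to $\mu^*$. The definitions agree when $\mu^*$ is attainable. Our proofs use none of their results.

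## 3 Auditing with Volumes

**Definition 2 (Volume-auditable class).** An $(\epsilon,\gamma,\delta)$-volume auditor outputs a set $A\subseteq\mathcal F$ such that, on every instance, the following both hold with probability at least $1-\delta$:

(i) **Correctness:** $A\subseteq\mathcal P(2\epsilon)$.

(ii) **Completeness in volume:** $\nu(\mathcal P(\epsilon)\setminus A)\le\gamma$.

Let $m(\epsilon,\gamma,\delta)$ be the least sample size of such an auditor. The class is *volume auditable* if this is finite for all $\epsilon,\gamma,\delta\in(0,1)$.

The gap between $\epsilon$ and $2\epsilon$ leaves borderline models undecided. If $\mathcal P(\epsilon)$ has volume $r>\gamma$, the auditor certifies at least a fraction $1-\gamma/r$ of it.

We say that an input $x$ *splits* a set of models if two of them disagree on $x$.

**Definition 3 (Resolution entropy).** A countable partition of $B\subseteq\mathcal F$ has *resolution* $\eta$ if, for every input $x$, the cells split by $x$ have total volume at most $\eta$. The set $B$ is *resolvable* if it has such a partition for every $\eta>0$. The resolution entropy is
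$$R(\eta)=\inf\Big\{\sum_{D\in\Pi}\nu(D)\log\frac1{\nu(D)}:\ \Pi\text{ partitions }\mathcal F\text{ with resolution }\eta\Big\}.$$

Merging a tail of cells of volume at most $\eta$ gives a finite partition of resolution $2\eta$. So $\mathcal F$ is resolvable exactly when $R(\eta)<\infty$ for all $\eta>0$.

This is also equivalent to the dual class $\{f\mapsto f(x):x\in\mathcal X\}$ having finite bracketing numbers in $L^1(\nu)$. Unions of cells supply the brackets, and finitely many brackets generate a partition.

The following auditor attaches a confidence width to every model.

> **Algorithm 1 (Volume auditor).**
>
> **Require:** the samples, $\epsilon$, $\delta$, and successively finer partitions $\Pi_1,\dots,\Pi_K$ of $\mathcal F$. Write $\Pi_k(f)$ for the cell of $f$, and set $\Pi_{K+1}=\Pi_K$.
>
> 1. Let $L_k(f)$ be the set of inputs accepted by all models of $\Pi_k(f)$, with $L_0=\emptyset$. Put $E_k=L_k\setminus L_{k-1}$ for $k\le K$. Let $E_{K+1}(f)$ be the set of inputs that split $\Pi_K(f)$.
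> 2. With $t_k(f)=\log\frac{2^{k+3}}{\delta\,\nu(\Pi_k(f))}$, define
> $$w(f)=\sum_{a=0}^1\Big[\hat P_a(E_{K+1})+\sum_{k=1}^{K+1}\Big(2\sqrt{\hat P_a(E_k)\,t_k/m}+t_k/m\Big)\Big].$$
> Set $w=\infty$ on cells of volume zero.
> 3. **Return** $A=\{f: w(f)\le\epsilon/4,\ |\hat\mu(f)-\hat\mu^*|\le3\epsilon/2\}$.

## 4 Auditing Statistical Parity

### 4.1 Volume-Auditable Classes

**Theorem 1 (Quantitative bound).** *Let $K=\lceil\log_2(16/(\epsilon\gamma))\rceil$. For a universal constant $C$, Algorithm 1 with suitable partitions gives*
$$m(\epsilon,\gamma,\delta)\le\frac{CJ^2}{\epsilon^2\gamma^2},\qquad J=\sqrt{\log\frac e\delta}+\sum_{k=1}^K\sqrt{2^{-k}R(2^{-k})}.$$

The proof is in Appendix A. It combines a prior-weighted union bound with chaining over brackets, following Ossiander (1987) and Audibert and Bousquet (2007).

For the converse, call $W\subseteq\mathcal F$ *wild* if $\nu(W)>0$ and any finitely many positive-volume subsets of $W$ are all split by one input. These are the weakly dense sets of van Handel (2013), who shows that every non-resolvable set contains one. A positive-volume subset of a wild set is again wild, and is not resolvable.

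**Lemma 2 (Random shattering).** *Let $W$ be wild and $\beta,\eta\in(0,1)$. There are independent, finitely supported random inputs $X_1,X_2,\dots$ with the following property. Each fixed $A\subseteq W$ with $\nu(A)\ge\beta$ shatters all the tuples $(X_1,\dots,X_M)$, $M\ge1$, with probability at least $1-\eta$.*

The laws of the $X_i$ do not depend on $A$, and $\beta$ does not depend on $M$. An auditor who has seen a few of these inputs therefore cannot keep volume $\beta$ in $W$ without keeping every labeling of the others. This answers Q1.

**Theorem 3 (Qualitative characterization).** *A class is volume auditable if and only if $R(\eta)<\infty$ for every $\eta>0$.*

**Corollary 4.**

1. *If $(\mathcal F,\nu)$ is volume auditable and $\nu'\ll\nu$, then so is $(\mathcal F,\nu')$. In particular, auditability depends only on the null sets of $\nu$.*
2. *A Borel class $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ is volume auditable for every $\nu$ if and only if there is no infinite set on which it realizes all labelings.*
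3. *$\mathcal F$ is resolvable if and only if, for all $\eta,\delta>0$, some fixed number of samples from any distribution $P$ yields intervals $I(f)$ such that, with probability $1-\delta$, $Pf\in I(f)$ for every $f$ and $\int|I(f)|\,d\nu\le\eta$.*

**Partially auditable classes.** Resolvable sets are closed under subsets and countable unions. Hence there is a resolvable set $\mathcal C$ of maximal volume, unique up to null sets. We call it the *core*.

**Theorem 5 (Certifiable volume).** *Consider the group-blind case.*

- *If $\gamma>1-\nu(\mathcal C)$, then $m(\epsilon,\gamma,\delta)<\infty$ for all $\epsilon,\delta$.*
- *If $\gamma<1-\nu(\mathcal C)$, then $m(\epsilon,\gamma,1/2)=\infty$ for all sufficiently small $\epsilon$.*

The proofs of these four results are in Appendix B.

**Example 1.** Let $\mathcal X=\{2,3,\dots\}$ and $f(n)=\mathbf 1\{g_0+g_n/\sqrt{2\log n}>0\}$, with independent standard normal $g_i$. Given $g_0$, the labels differ from $\mathbf 1\{g_0>0\}$ independently, with probabilities $q_n=n^{-g_0^2+o(1)}\le1/2$.

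On $\{|g_0|>1\}$ there are almost surely finitely many such differences. Only countably many classifiers occur, so this set is resolvable.

Now take a positive-volume subset of $\{|g_0|<1\}$, and a value of $g_0$ at which it has positive conditional probability. The inputs that do not split it satisfy $\sum q_n<\infty$, and hence $\sum1/n<\infty$. Finitely many such sets of inputs cannot cover $\mathcal X$, so $\{|g_0|<1\}$ is wild.

The core therefore has volume $\mathbb P(|g_0|>1)\approx0.317$. The dual class converges in $L^1(\nu)$ as $n\to\infty$, so covering numbers cannot replace bracketing numbers in Theorem 3.

### 4.2 Infinite VC Classes

Let $(G_x)_{x\in\mathcal X}$ be a centered Gaussian process with positive variances. Its *Gaussian class* has the sample paths as models, the law of $G$ as volume, and classifiers $f(x)=\mathbf 1\{G_x>0\}$. Rescaling to unit variance does not change the classifiers.

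A unit-variance process is *sample continuous* if $\mathcal X$ is totally bounded under $d(x,y)=\|G_x-G_y\|_{L^2}$ and almost every path is uniformly $d$-continuous. This is the GC property of Dudley (1967).

**Theorem 6 (Gaussian classes).** *The Gaussian class of a unit-variance process is volume auditable if and only if the process is sample continuous.*

To obtain rates, call a centered Gaussian process on $[0,1]^p$ *$s$-smooth*, for $s>0$, if its reproducing kernel Hilbert space (RKHS) is the Sobolev space $H^{s+p/2}([0,1]^p)$ with an equivalent norm. The Matérn process is the standard example. We take $\mathcal X$ to be the rational points of the cube. All finite-dimensional marginals are nondegenerate, so the class shatters every finite set.

**Theorem 7 (Optimal exponent).** *For the group-blind class of an $s$-smooth process, there is $c>0$ such that, for all fixed $\gamma,\delta\in(0,c]$,*
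$$m(\epsilon,\gamma,\delta)=\epsilon^{-\kappa+o(1)}\quad\text{as }\epsilon\to0,\qquad \kappa=\max\Big\{2,\ 1+\frac{p-\min(s,1)}{s}\Big\}.$$

For $s\ge1$, the exponent $1+(p-1)/s$ is familiar from estimating sets with smooth boundaries under a regular design (Mammen and Tsybakov, 1995). Here the upper bound holds for arbitrary input distributions, and the lower bound holds although the auditor may discard any set of volume $\gamma$.

When $\kappa>2$, every subclass of volume at least $1-c$ has infinite VC dimension, since otherwise uniform convergence on it would give $m=O(\epsilon^{-2})$. So these audits cannot be obtained by restricting to a fixed VC subclass.

For Q2, consider a fully connected network with input $(x,1)$, $x\in[0,1]^p$, no other biases, $L\ge1$ hidden layers, and independent centered Gaussian weights with the usual scaling. Its infinite-width limit is a Gaussian process.

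**Corollary 8 (Infinite-width networks).** *Theorem 7 applies to this process with the following exponents.*

| Activation | Smoothness $s$ | Exponent $\kappa$ |
|---|---|---|
| ReLU | $3/2$ | $\max\{2,(2p+1)/3\}$ |
| Threshold | $2^{-L}$ | $p\,2^L$ |

By Corollary 4, every posterior with a density with respect to these priors is volume auditable as well. The proofs are in Appendix C.

## 5 Discussion and Future Work

Giving up a small volume of good updates makes infinite-width networks auditable, with no loss of protection against a strategic owner. Resolvability is the exact condition for this to be possible.

Three questions remain. (i) Theorem 1 has the optimal exponent for smooth Gaussian classes, but we do not claim that it is tight for every class. (ii) We have not optimized the dependence on $\gamma$, nor the constants' dependence on $p$. (iii) The results concern sample size only, and Algorithm 1 is not computationally efficient in general.

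## A Proof of the Quantitative Bound (Theorem 1)

Assume $J<\infty$. For each $j\le K$, choose a partition of resolution $2^{-j}$ and entropy at most $R(2^{-j})+1$. Let $\Pi_k$ be the common refinement of the first $k$. It has resolution $2^{-k}$, and its entropy is at most the sum of theirs.

**Step 1: The widths are valid for all models.** Both $E_k(f)$ and $t_k(f)$ depend only on $\Pi_k(f)$. Apply Claim 11 to each group, level and cell of positive volume. The failure probabilities sum to at most $4\delta\sum_k2^{-k-3}\le\delta/2$. Outside this event,
$$|P_a(E_k)-\hat P_a(E_k)|\le2\sqrt{\hat P_a(E_k)t_k/m}+t_k/m$$
for all of them. The set accepted by $f$ is the disjoint union of $E_1,\dots,E_K$ and a subset of $E_{K+1}$. The error on that subset is at most $\max\{P_a(E_{K+1}),\hat P_a(E_{K+1})\}$. Hence
$$|\mu(f)-\hat\mu(f)|\le\sum_a|P_af-\hat P_af|\le w(f)\quad\text{for every }f.\tag{1}$$

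**Step 2: The widths are small on average.** For $k\ge2$, each input of $E_k(f)$ splits $\Pi_{k-1}(f)$. By Fubini's theorem, $\int\hat P_a(E_k)\,d\nu\le2^{1-k}$ for every sample. This also holds trivially for $k=1$. Next,
$$\tau_k:=\int t_k\,d\nu\le\sum_{j\le\min(k,K)}R(2^{-j})+Ck+\log(1/\delta).$$
Subadditivity of the square root gives $\sum_k\sqrt{2^{-k}\tau_k}\le CJ$, and therefore $\sum_k\tau_k\le C2^KJ^2$. By Cauchy–Schwarz,
$$\int w\,d\nu\le2\cdot2^{-K}+\frac{CJ}{\sqrt m}+\frac{C2^KJ^2}{m}\le4\cdot2^{-K}\le\frac{\epsilon\gamma}4\tag{2}$$
once $m\ge C'4^KJ^2$. Thus $\nu(w>\epsilon/4)\le\gamma$.

**Step 3: Conclusion.** At this sample size, Hoeffding's inequality gives $|\hat\mu^*-\mu^*|\le\epsilon/4$ with probability at least $1-\delta/2$. For each model with $w(f)\le\epsilon/4$, the quantities $|\hat\mu(f)-\hat\mu^*|$ and $|\mu(f)-\mu^*|$ then differ by at most $\epsilon/2$. Both parts of Definition 2 follow. ∎

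## B Proofs for Volume-Auditable Classes

Our lower bounds draw an instance at random from a finite family. By averaging, we may fix the auditor's coins so that its overall failure probability remains at most $\delta$. Hiding a large finite population from a small sample is a standard device in distribution-free inference; see Barber (2020).

### B.1 Random Shattering (Lemma 2)

The next lemma and its proof are adapted from van Handel (2013, Proposition 2.4).

**Lemma 9.** *Every non-resolvable set $B$ contains a wild set.*

*Proof.* For some $\eta>0$, each finite partition $\Pi$ of $B$ has an input $x_\Pi$ whose split cells form a set $U_\Pi$ of volume at least $\eta$. Order the partitions by refinement. The bounded net $(\mathbf 1_{U_\Pi})$ has a weak cluster point $g$ in $L^2(\nu)$. It is nonnegative, vanishes outside $B$, and has integral at least $\eta$. Put $W=B\cap\{g>0\}$.

Let $A_1,\dots,A_k\subseteq W$ have positive volume. Then $\int_{A_i}g\,d\nu>0$ for all $i$. Hence some $\Pi$ refining the partition generated by the $A_i$ has $\nu(A_i\cap U_\Pi)>0$ for all $i$. Each $A_i$ thus contains a cell split by $x_\Pi$. ∎

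Wildness lets the splitting input depend on the sets to be split. We now remove this dependence.

**Lemma 10.** *Let $W$ be wild and $\beta,\eta\in(0,1)$. There are a finitely supported distribution $\lambda$ on $\mathcal X$ and $\beta'\in(0,\beta)$ with the following property. For each $A\subseteq W$ with $\nu(A)\ge\beta$, with probability at least $1-\eta$ over $x\sim\lambda$, both sets $\{f\in A:f(x)=b\}$, $b=0,1$, have volume at least $\beta'$.*

*Proof.* Assume $\nu(W)\ge\beta$, as otherwise there is nothing to prove. A finite input space admits no wild set, so identify $\mathcal X$ with $\mathbb N$.

For a partial labeling $\ell\in\{0,1,*\}^{\mathbb N}$, let $[\ell]$ be the set of models in $W$ that agree with $\ell$ wherever $\ell\ne*$. Let $\ell^n$ be $\ell$ with all entries after the $n$th replaced by $*$. Since $[\ell^n]\downarrow[\ell]$, the set
$$\mathcal K=\{\ell:\nu[\ell]\ge\beta/2\}=\bigcap_n\{\ell:\nu[\ell^n]\ge\beta/2\}$$
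is compact in the product topology. We claim that some finitely supported $\lambda$ satisfies
$$\lambda\{x:\ell(x)\ne*\}\le\eta\quad\text{for all }\ell\in\mathcal K.\tag{3}$$

Suppose not. For each $n$, consider the finite game in which one player picks $x\le n$ and the other picks the first $n$ entries of a member of $\mathcal K$. The minimax theorem gives a distribution on $\mathcal K$ with $\mathbb P(\ell(x)\ne*)\ge\eta$ for all $x\le n$. These events are clopen. A weak subsequential limit therefore gives a random $\ell\in\mathcal K$ with
$$\mathbb P(\ell(x)\ne*)\ge\eta\quad\text{for all }x.\tag{4}$$

By dominated convergence, fix $n$ with $\mathbb E\,\nu([\ell^n]\setminus[\ell])<\beta\eta^2/16$. For each of the finitely many values $v$ that $\ell^n$ takes with positive probability, define
$$A_v=\{f\in[v]:\ \mathbb P(f\notin[\ell]\mid\ell^n=v)<\eta/4\}.$$
If $\nu(A_v)=0$, then $\mathbb E[\nu([v]\setminus[\ell])\mid\ell^n=v]\ge\beta\eta/8$. Such values $v$ therefore have total probability less than $\eta/2$.

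Take any input $x$. By (4), there are $v$ with $\nu(A_v)>0$ and $b\in\{0,1\}$ such that $\mathbb P(\ell(x)=b\mid\ell^n=v)\ge\eta/4$. A model with $f(x)\ne b$ cannot belong to $A_v$, so $x$ does not split $A_v$. Thus no input splits all the sets $A_v$ of positive volume. This contradicts wildness and proves (3).

Put $\beta'=\beta/(2|\operatorname{supp}\lambda|)$. Given $A$, call $x\in\operatorname{supp}\lambda$ *bad* if one of its two labels has volume less than $\beta'$ in $A$. Let $\ell$ assign the other label to each bad input, and $*$ elsewhere. Then $\nu[\ell]\ge\beta-\beta/2$, so by (3) the bad inputs have probability at most $\eta$. ∎

*Proof of Lemma 2.* Set $\beta_1=\beta$. Apply Lemma 10 with parameters $(\beta_i,\eta4^{-i})$ to obtain $\lambda_i$ and $\beta_{i+1}$. Draw $X_i\sim\lambda_i$ independently.

Suppose each of the $2^{i-1}$ labelings of $X_1,\dots,X_{i-1}$ has volume at least $\beta_i$ in $A$. Except with conditional probability $2^{i-1}\eta4^{-i}$, each labeling of $X_1,\dots,X_i$ then has volume at least $\beta_{i+1}$ in $A$. These failure probabilities sum to less than $\eta$. ∎

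### B.2 The Characterization (Theorem 3 and Corollary 4)

*Proof of Theorem 3.* Sufficiency is Theorem 1. Suppose $\mathcal F$ is not resolvable. Taking common refinements shows that it already fails to be resolvable for the inputs of one group, say $\mathcal X_0$. Lemma 9, applied to $\mathcal X_0$, gives a wild set $W$. Fix $z\in\mathcal X_1$ and shrink $W$ so that $f(z)$ has a constant value $b$ on it.

Set $\epsilon=1/10$ and $\gamma=\beta=\nu(W)/40$. Take the inputs $X_i\in\mathcal X_0$ of Lemma 2 with $\eta=1/8$. Given $m$, let $M\ge\max(4m,1600)$ and
$$P_0=\frac1M\sum_{i\le M}\delta_{X_i},\qquad P_1=\delta_z.$$
For $f\in W$, the parity $\mu(f)=\frac1M\sum_i|f(X_i)-b|$ has some mean $\bar\mu(f)$ and variance at most $1/(4M)$. Choose $t\in[0,1]$ such that $W'=\{f\in W:|\bar\mu(f)-t|\le1/20\}$ has volume at least $\nu(W)/10$. Let the black box accept members of group 0 with probability $t$ and reject group 1. Then $\mu^*=t$.

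By Chebyshev's inequality, each $f\in W'$ lies outside $\mathcal P(\epsilon)$ with probability at most $100/M$. By Markov's inequality, $\nu(W'\cap\mathcal P(\epsilon))\ge\nu(W)/20$ with probability at least $7/8$. On that event, completeness forces $\nu(A\cap W)\ge\beta$.

Generate the sample from $P_0$ by drawing uniform indices, and let $I$ be the set drawn. Condition on these draws, on $(X_i)_{i\in I}$ and on the labels. This fixes $A$ and leaves the law of the other $X_i$ unchanged. If $\nu(A\cap W)\ge\beta$, then by Lemma 2 the set $A\cap W$ shatters those other inputs with probability at least $7/8$.

In that case $A$ contains a model with $\mu\le1/4$ and a model with $\mu\ge3/4$. They cannot both lie in $\mathcal P(2\epsilon)$. The auditor therefore succeeds with probability at most $1/4$, whatever $m$ is. ∎

*Proof of Corollary 4.* For part 1, sets of sufficiently small $\nu$-volume have small $\nu'$-volume, so resolvability passes to $\nu'$.

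For part 2, we use Theorem 1.3 of van Handel (2013). For a countable family of measurable sets in a standard measurable space, it says that the bracketing numbers are finite under every probability measure if and only if no infinite subfamily realizes every membership pattern. Apply it to the sets $\{f:f(x)=1\}$.

For part 3, inequalities (1) and (2) give the intervals. Conversely, given such intervals for $P_0$ and $P_1$, use their midpoints as estimates and the sum of their lengths as $w$ in line 3 of Algorithm 1. This is a volume auditor, so Theorem 3 applies. ∎

### B.3 The Certifiable Volume (Theorem 5)

For the first claim, apply Theorem 1 to $\nu(\cdot\mid\mathcal C)$ with volume parameter $\gamma-1+\nu(\mathcal C)$, and approve nothing outside $\mathcal C$.

**Anchored instances.** Take inputs $z,x_1,\dots,x_N$ and independent uniform signs $\sigma_i$. To sample from $P_0$, pick a uniform index $i$ and return $x_i$ if $\sigma_i=1$, and $z$ otherwise. Define $P_1$ with the signs reversed. Let the black box be constant, so that $\mu^*=0$. Then
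$$\mu(f)=\frac1N\Big|\sum_i\sigma_i\big(f(x_i)-f(z)\big)\Big|,\qquad \mathbb E\,\nu\big(\mathcal F\setminus\mathcal P(\epsilon)\big)\le\frac1{N\epsilon^2},\tag{5}$$
where the inequality follows from Chebyshev's inequality and Fubini's theorem. The sample depends only on the drawn indices and their pairs $(x_i,\sigma_i)$. We call these at most $2m$ indices *seen*.

**The lower bound.** Fix $z$. By maximality of the core and Lemma 9, every positive-volume subset of $\mathcal F\setminus\mathcal C$ contains a wild set on which $f(z)$ is constant. A maximal disjoint family of such sets is countable and covers $\mathcal F\setminus\mathcal C$ up to a null set. So there are members $W_1,\dots,W_k$ and $\beta>0$ with
$$\sum_j\nu(W_j)\ge\gamma+(k+1)\beta.$$

Fix $\epsilon\le1/(6k)$ and $m$. For each $j$, independently take a block of $M$ inputs from Lemma 2, applied to $(W_j,\beta,1/8)$. Form the anchored instance on these $N=kM$ inputs. For large $M$, (5) gives $\nu(\mathcal P(\epsilon))\ge1-\beta$ with probability at least $7/8$. Completeness then forces $\nu(A\cap W_j)\ge\beta$ for some $j$.

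Condition on the seen data, which fixes $A$ and the first such $j$. Reveal the rest of block $j$ and its signs. With probability at least $7/8$, the set $A\cap W_j$ shatters the unseen inputs of this block. Choose $f$ in it that differs from $f(z)$ on exactly those unseen inputs of the block that carry their majority sign.

These inputs contribute at least $M/2-m$ in absolute value to the sum in (5). Seen indices contribute at most $2m$. The remaining signs are independent of $f$, and contribute at most $3\sqrt N$ with probability at least $8/9$. For large $M$,
$$\mu(f)\ge\frac{M/2-3m-3\sqrt N}{kM}>\frac1{3k}\ge2\epsilon,$$
which violates correctness. The success probability is at most $1/8+1/8+1/9<1/2$. ∎

## C Proofs for Gaussian Classes

### C.1 Auditability and Sample Continuity (Theorem 6)

**Continuity implies resolvability.** The uniformly continuous functions on a totally bounded space are separable in the supremum norm. Up to a null set, partition the paths into countably many cells of diameter at most $\eta$. A cell split by $x$ lies in $\{|G_x|\le\eta\}$, which has volume at most $\eta$.

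**Resolvability implies continuity.** Take a finite partition of resolution $\eta\le1/400$. Call two inputs equivalent if they split the same cells and receive the same label on each other cell. There are finitely many equivalence classes, say $N$. For each class $U$,
$$\mathbb P(f\text{ is not constant on }U)\le\eta.\tag{6}$$
Fix $y\in U$. For $x\in U$, let $\theta_x$ be the angle between $G_x$ and $G_y$. Since $\mathbb P(f(x)\ne f(y))=\theta_x/\pi$, we have $d(x,y)\le\theta_x\le\pi\eta$. As $\eta$ is arbitrary, $\mathcal X$ is totally bounded.

Write $G_x=G_y\cos\theta_x+G'_x$, where the process $G'$ is independent of $G_y$. If $\sup_UG'>\sqrt\eta$ and $-\sqrt\eta\le G_y<0$, then $f$ is not constant on $U$. The second event has probability at least $\sqrt\eta/5$. By (6), independence and symmetry,
$$\mathbb P\big(\sup_U|G'|>\sqrt\eta\big)\le10\sqrt\eta\le1/2.$$
Claim 12 gives $\mathbb E\sup_U|G'|\le\sqrt\eta+\pi\eta$. It follows that $\mathbb E\sup_{x,x'\in U}|G_x-G_{x'}|\le4\sqrt\eta$.

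For classes $U,U'$ and $r>0$, let $Y_{U,U'}$ be the supremum of $|G_x-G_{x'}|$ over $x\in U$, $x'\in U'$ with $d(x,x')\le r$, or zero if there is no such pair. Comparing with one fixed such pair gives $\mathbb EY_{U,U'}\le8\sqrt\eta+r$. Claim 12 gives $\operatorname{Var}Y_{U,U'}\le r^2$. There are $N^2$ pairs of classes, so
$$\mathbb E\sup_{d(x,x')\le r}|G_x-G_{x'}|\le8\sqrt\eta+r+Nr.$$
Let $r\to0$ and then $\eta\to0$. The modulus of continuity is monotone in $r$ and tends to zero in mean, hence almost surely. Theorem 3 completes the proof. ∎

### C.2 Upper Bound on Sample Complexity (Theorem 7)

From now on, constants may depend on the process. Write $\alpha=\min(s,1)$ and $\kappa_0=1+(p-\alpha)/s$.

Fix a non-integer $t\in(0,s)$ and let $\alpha'=\min(t,1)$. By Claim 13(c), for small $\eta$ the Hölder norm $\|G\|_{C^t}$ exceeds $B=C\sqrt{\log(1/\eta)}$ with probability at most $\eta$. Choose a dyadic $h$ with $Bh^t\asymp\eta$. Call a closed dyadic cube *active* if $G$ has a zero in it. Encode a path as follows.

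1. Record whether $\|G\|_{C^t}>B$. If so, stop.
2. Starting from $[0,1]^p$, record whether the current cube is positive, negative or active. Recurse into the children of each active cube of side greater than $h$.
3. For each active cube of side $h$, record the Taylor coefficients up to order $\lfloor t\rfloor$ at its center, rounded to multiples of $\eta$.

Partition the paths by codeword. Two paths that pass step 1 and share a codeword have the same sign outside the active cubes of side $h$. Inside these cubes they differ by $O(\eta)$. So if $x$ splits the cell of such a path, then $|G_x|=O(\eta)$. By Claim 13(b), the partition has resolution $O(\eta)$.

For a path that passes step 1, a cube of side $r$ can be active only if $|G|\le CBr^{\alpha'}$ at its center. This has probability $O(Br^{\alpha'})$. The expected number of recorded active cubes is therefore $O(Bh^{\alpha'-p}\log(1/h))$, and each accounts for $O(\log(B/\eta))$ bits.

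The code is prefix-free, so its expected length bounds the entropy. Letting $t\uparrow s$ gives
$$R(\eta)\le\eta^{-(p-\alpha)/s-o(1)}.$$
For fixed $\gamma,\delta$, Theorem 1 now yields $m\le\epsilon^{-\max(2,\kappa_0)-o(1)}$. ∎

### C.3 Lower Bound on Sample Complexity (Theorem 7)

**The exponent 2.** Choose distinct inputs $z,z'$ close enough that $\nu\{f(z)=f(z')\}\ge1/2$. Let the black box accept only $z$. Let $P_1$ be uniform on $\{z,z'\}$, and let $P_0$ be supported on this pair with mass either $1/2$ or $1/2+3\epsilon$ on $z$.

Models with $f(z)=f(z')$ have parity zero. For $\gamma<1/2$, the auditor must approve some of them in the first case and none in the second. It thus distinguishes two coins whose biases differ by $3\epsilon$. For $\delta\le1/4$ this requires $\Omega(\epsilon^{-2})$ samples.

**The exponent $\kappa_0$.** Assume $\kappa_0>2$, which implies $p>\alpha$. We construct a model that has law $\nu$ and is independent of the sample, but is correlated with the unseen population. Bounding a supremum through a coupling of this kind goes back to Fernique (1976).

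**Step 1: Local coordinates.** Cut the cube into $n^p$ cubes $Q_j$ of side $h=1/n$, with centers $z_j$. Let $u=c_0h^s$ and $\psi_j=u\,\psi((\cdot-z_j)/h)$, with $\psi$ as in Claim 13. For small $c_0$, Claim 13(a) gives $\|\sum_ja_j\psi_j\|_G^2\le\frac12\sum_ja_j^2$. By (8) below, every finite linear combination $\Lambda$ of point evaluations then satisfies $\sum_j(\Lambda\psi_j)^2\le\frac12\operatorname{Var}\Lambda G$. Hence, in law,
$$G=G'+\sum_j\xi_j\psi_j,$$
where the $\xi_j$ are independent standard normals and $G'$ is an independent centered Gaussian process with $\frac12\operatorname{Var}\Lambda G\le\operatorname{Var}\Lambda G'\le\operatorname{Var}\Lambda G$. In particular, Claim 13(b) also holds for $G'$.

Let $k=\lceil h^{\alpha-s}\rceil$, so that $ku=O(h^\alpha)$. In the concentric cube of side $h/2$ inside each $Q_j$, place $k$ rational points on an axis-parallel segment with spacing $h/(2k)$. This gives $N=kn^p\asymp u^{-\kappa_0}$ points $x_i$, and $\psi_j=u$ at those in $Q_j$.

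Use the anchored instance of Appendix B.3 with $z=0$, where all $\psi_j$ vanish. Suppose $m\le N/4$, so at least half of the indices are unseen.

**Step 2: Many cubes have an undecided label.** Draw $G'$ and the magnitudes $|\xi_j|$ independently of the instance and the sample. Call an index $i$ with $x_i\in Q_j$ *sensitive* if
$$-u|\xi_j|<G'_{x_i}\le u|\xi_j|.$$
The label of a sensitive point is 1 exactly when $\xi_j>0$. The labels of the other points, and of $z$, do not depend on the signs of the $\xi_j$.

By Claim 13(b), each index is sensitive with probability $\asymp u$. Two distinct indices are both sensitive with probability $O(u^2|x_i-x_{i'}|^{-\alpha})$.

Condition on the set of seen indices. Let $S_j$ count the sensitive unseen indices in $Q_j$, and let $S=\sum_jS_j$. Then
$$\mathbb ES\ge cNu,\qquad\sum_j\mathbb ES_j^2\le CNu\log n,\qquad\mathbb ES^2\le C(Nu)^2.$$
For the second bound, distinct points share a cube only when $\alpha=1$. Such pairs contribute at most $CNu^2\sum_{l\le k}k/(lh)=O(Nu\log n)$. For the third, pairs from different cubes contribute at most $Cu^2k^2\sum_{j\ne j'}|z_j-z_{j'}|^{-\alpha}=O(u^2N^2)$ because $\alpha<p$, while $\log n=o(Nu)$.

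By the Paley–Zygmund inequality, $S\ge\mathbb ES/2$ with probability at least $2c_1$, for a constant $c_1>0$. By Markov's inequality, $\sum_jS_j^2\le CNu\log n/c_1$ with probability at least $1-c_1$. Let $V$ be the number of cubes with $S_j>0$. Cauchy–Schwarz gives $V\ge S^2/\sum_jS_j^2$, so for a constant $c_2>0$,
$$\mathbb P\big(V\ge c_2Nu/\log n\big)\ge c_1.\tag{7}$$

**Step 3: The coupling.** If $S_j>0$, let $i_j$ be the first sensitive unseen index in $Q_j$, and give $\xi_j$ the sign $\tau_j=\sigma_{i_j}$. Otherwise give it a fresh uniform sign $\tau_j$. Given the seen data, $G'$ and the magnitudes, the $\tau_j$ are independent and uniform. The resulting model $f$ therefore has law $\nu$ and is independent of the auditor's output $A$.

For $x_i\in Q_j$, write
$$f(x_i)-f(z)=b_i+\tfrac12\tau_j\mathbf 1\{i\text{ is sensitive}\},$$
where $|b_i|\le1$ and $b_i$ depends only on $G'$ and the magnitudes. In the sum in (5), the products $\frac12\sigma_{i_j}\tau_j$ add up to $V/2$.

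Given the seen indices, $G'$ and the magnitudes, all other terms are multiples of distinct nonconstant monomials in independent signs. Their sum has second moment at most $2N$. Since $\kappa_0>2$, we have $\sqrt N=o(Nu/\log n)$. By (7) and Chebyshev's inequality,
$$\mathbb P\big(\mu(f)>c_2u/(3\log n)\big)\ge c_1-o(1).$$

**Step 4: Conclusion.** Given a small $\epsilon$, take the largest $n$ with $c_2u/(3\log n)\ge2\epsilon$. Then $N=\epsilon^{-\kappa_0+o(1)}$ and $N\epsilon^2\to\infty$. Correctness, the independence of $f$ and $A$, completeness and (5) give
$$c_1-o(1)\le\mathbb P\big(f\notin\mathcal P(2\epsilon)\big)\le\delta+\mathbb E\,\nu(\mathcal F\setminus A)\le2\delta+\gamma+\frac1{N\epsilon^2}.$$
This is false for $\gamma,\delta\le c_1/4$ and small $\epsilon$. Hence $m>N/4$. ∎

### C.4 Infinite-Width Networks (Corollary 8)

Both activations are positively homogeneous. Up to a smooth positive factor, the process is therefore the pullback of a process on the sphere $\mathbb S^p$ under the chart $x\mapsto(x,1)/|(x,1)|$. Its covariance there is the $L$-fold composition of the corresponding arc-cosine kernel.

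We use the following result of Bietti and Bach (2021, Theorem 1, Corollary 2 and Section 3.3). The eigenvalue of this kernel on spherical harmonics of degree $k$ is $O(k^{-p-2s})$, and has exactly this order for all large $k$ of at least one parity. Here $s=3/2$ for ReLU and $s=2^{-L}$ for threshold units.

Consequently the RKHS is contained in $H^{s+p/2}(\mathbb S^p)$. It also contains every function of that space that has this parity and is orthogonal to a certain finite set of harmonics.

Let $D$ be the image of the cube, a compact subset of an open hemisphere. Any function in $H^{s+p/2}(D)$ has a Sobolev extension supported in that hemisphere. Harmonics are linearly independent on every cap. We can thus obtain the required orthogonality by adding a smooth function supported in a cap of the hemisphere disjoint from $D$. Extending evenly or oddly gives a member of the RKHS.

The restriction of the RKHS to $D$ therefore equals $H^{s+p/2}(D)$, with equivalent norms by the closed graph theorem. The chart and the positive factor preserve Sobolev spaces. So the process is $s$-smooth, and Theorem 7 gives the stated exponents. ∎

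## D Useful Technical Results

**Claim 11.** *If $m\hat q\sim\mathrm{Bin}(m,q)$, then $|q-\hat q|\le2\sqrt{\hat qt/m}+t/m$ with probability at least $1-2e^{-t}$.*

*Proof.* The Chernoff bound and the inequality $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$ give $|\sqrt q-\sqrt{\hat q}|\le\sqrt{t/m}$ with this probability. Multiply by $\sqrt q+\sqrt{\hat q}$. ∎

**Claim 12.** *Let $Y$ be the supremum of the absolute values of countably many jointly Gaussian centered variables, each of variance at most $\sigma^2$. If $\mathbb P(Y\le y)\ge1/2$ for some finite $y$, then $\mathbb EY\le y+\sigma$ and $\operatorname{Var}Y\le\sigma^2$.*

*Proof.* For finitely many variables, the variance bound is the Gaussian Poincaré inequality. A mean and a median differ by at most one standard deviation. Monotone convergence gives the countable case. ∎

For a centered Gaussian process with RKHS norm $\|\cdot\|_G$ and a finite linear combination $\Lambda$ of point evaluations, the reproducing property gives
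$$\operatorname{Var}\Lambda G=\sup\{(\Lambda g)^2:\|g\|_G\le1\}.\tag{8}$$

**Claim 13.** *Let $G$ be $s$-smooth and $\alpha=\min(s,1)$. Let $\psi$ be smooth, supported in $(-\frac12,\frac12)^p$ and equal to 1 on $[-\frac14,\frac14]^p$.*

*(a) If $h\le1$ and the functions $\psi((\cdot-z_j)/h)$ have disjoint supports, then $\|\sum_ja_j\psi((\cdot-z_j)/h)\|_G^2\le Ch^{-2s}\sum_ja_j^2$.*

*(b) $\operatorname{Var}G_x\asymp1$ and $\operatorname{Var}(G_x\mid G_y)\ge c|x-y|^{2\alpha}$. Hence for $x\ne y$ the density of $(G_x,G_y)$ is at most $C|x-y|^{-\alpha}$.*

*(c) For non-integer $t\in(0,s)$, the process has a version with $C^t$ paths, and $\|G\|_{C^t}$ has a sub-Gaussian tail.*

*Proof.* (a) For integer $r\ge0$, scaling and disjointness bound the squared $H^r(\mathbb R^p)$ norm by $Ch^{p-2r}\sum_ja_j^2$. Interpolation extends this to $r=s+p/2$.

(b) Use (8). The Sobolev embedding bounds the variance from above, and constant functions bound it from below. For the conditional variance, it suffices to find $g$ of bounded norm with $g(y)=0$ and $g(x)\asymp|x-y|^\alpha$. For $s\ge1$, take an affine function. For $s<1$, take the bump $h^s\psi((\cdot-x)/h)$ with $h=|x-y|_\infty$, and apply (a).

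(c) The Matérn process $Z$ of smoothness $s$ has this RKHS and has $C^t$ paths (van der Vaart and van Zanten, 2011, Section 3.1). By (8), a constant multiple of $Z$ has the law of $G+G''$ for an independent centered Gaussian process $G''$. It also has the law of $G-G''$. Both processes therefore have $C^t$ versions, and so does their average $G$. The tail bound is Fernique's theorem on the norms of Gaussian vectors. ∎
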